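# A Phase Transition in the Wasserstein Test for Probabilistic Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical audits help to decide whether a classifier may be deployed. The test of Taskesen, Blanchet, Kuhn and Nguyen audits a logistic classifier by comparing the cost of transporting $N$ test samples to a fair distribution with a chi-square quantile. The owner of the classifier, however, can rescale its weights without changing any decision. We determine how the test responds when the weight norm $t$ grows with $N$. Its asymptotic level remains exactly nominal up to $t=b_c\sqrt N$, with an explicit constant $b_c$, although the linearization behind the test has already failed at this scale. Beyond that point, the type I error departs from the nominal level with critical exponent $7/2$ and rises to one. At $t\asymp N\log N$ the behavior reverses, and for larger weights even grossly unfair classifiers pass. The first transition corresponds to shock formation in Burgers' equation. We also construct a critical value that is valid at every growth rate, and we compute the limiting probability that the most favorable distribution must split an individual.

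## 1. Introduction

Classifiers take part in decisions on credit, employment and health care, and their error rates may differ across demographic groups. An auditor who sees only a finite sample must separate real disparities from noise. Taskesen et al. [17] do so by measuring the Wasserstein distance from the data to the set of distributions under which a logistic classifier is fair. For a fixed classifier, they prove that the rescaled squared distance has a chi-square limit.

A logistic classifier has one parameter on which its decisions at the threshold $1/2$ do not depend, namely the norm $t$ of its weights. This parameter is routinely adjusted after training [5]. There is also a reason to make it large. The test concerns probabilistic equal opportunity [13], a smooth surrogate that approaches equal opportunity [6] as the sigmoid steepens [19]. We therefore ask: *how steep may the classifier be before the audit breaks down, and how does it break?*

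**Contributions.** We answer this question when the features have a positive continuous density across the decision boundary.

1. We derive the limiting distribution of the projection distance for every rate at which $t\to\infty$. The resulting rejection probabilities are listed in Table 1.
2. We give a modified critical value that restores the nominal level and consistency in all of these regimes.
3. We show that, at the scale $t\asymp\sqrt N$, the most favorable distribution cannot be obtained by relocating the samples with an explicit positive limiting probability.

| Weight norm | Limiting type I error | Limiting power against a fixed disparity |
|---|---|---|
| $t/\sqrt N\to b\le b_c$ | exactly $\alpha$ | $1$ |
| $t/\sqrt N\to b>b_c$ | increases strictly from $\alpha$ to $1$ | $1$ |
| $\sqrt N\ll t\ll N\log N$ | $1$ | $1$ |
| $t/(N\log N)\to B$ | $1-e^{-\bar m/(2B)}$ | $1-e^{-2\bar m/B}$ |
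| $t\gg N\log N$ | $0$ | $0$ |

*Table 1. The test of [17] at nominal level $\alpha$. The constants $\bar m$ and $b_c$ are defined in Sections 2 and 4.2.*

Section 2 recalls the test and reviews related work. Section 3 studies the transport problem near the decision boundary. Sections 4 and 5 treat equal opportunity and equalized odds, Section 6 gives an example, and Section 7 concludes. The proofs are collected in the Appendix.

## 2. Testing Framework and Literature Review

Let $X\in\mathbb R^d$ be a feature vector, $A\in\{0,1\}$ a sensitive attribute and $Y\in\{0,1\}$ a label. Let $h_\beta(x)=\sigma(\beta^\top x)$, where $\sigma(s)=1/(1+e^{-s})$. The classifier satisfies *probabilistic equal opportunity* under $\mathbb Q$ if the gap
$$\Delta(\mathbb Q)=\mathbb E_{\mathbb Q}[h_\beta(X)\mid A=1,Y=1]-\mathbb E_{\mathbb Q}[h_\beta(X)\mid A=0,Y=1]$$
vanishes. Given samples $(\hat x_i,\hat a_i,\hat y_i)_{i\le N}$, let $R_N$ be the infimal cost of transporting their empirical distribution to $\{\mathbb Q:\Delta(\mathbb Q)=0\}$. Only features may move, at cost $\|x-x'\|^2$ for an arbitrary norm.

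Put $I_a=\{i:(\hat a_i,\hat y_i)=(a,1)\}$, $I=I_0\cup I_1$ and $\hat p_a=|I_a|/N$. For $i\in I_a$, let $\lambda_i=(2a-1)/\hat p_a$. The duality result of [17, Section 4.1] states that
$$R_N=\sup_{\gamma\in\mathbb R}\frac1N\sum_{i\in I}\inf_x\big\{\|x-\hat x_i\|^2+\gamma\lambda_ih_\beta(x)\big\}.\tag{1}$$

Let $t=\|\beta\|_*$ be the dual norm of $\beta$. Then $s_i=\beta^\top\hat x_i$ is the logit of sample $i$, and $u_i=s_i/t$ is its signed distance to the decision boundary. Let $\hat V_a$ be the empirical variance of $\sigma(s_i)$ over $I_a$, and set
$$D_N=\frac1N\sum_{i\in I}\lambda_i\sigma(s_i),\qquad \hat T=\frac{t^2}N\sum_{i\in I}\lambda_i^2\sigma'(s_i)^2,\qquad \hat v=\sum_a\frac{\hat V_a+D_N^2}{\hat p_a}.$$
With all population means replaced by sample averages, the test of [17, Section 4.2] reads
$$\text{reject if}\quad S_N:=NR_N\hat T/\hat v>c_\alpha^2,\tag{2}$$
where $c_\alpha$ is the standard normal $(1-\alpha/2)$-quantile.

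The following assumption holds throughout. It allows the dimension and the norm to depend on $N$.

**Assumption 2.1.** The samples are i.i.d. from $\mathbb P_N$, the vector $\beta=\beta_N$ is deterministic, and $t\to\infty$. The probabilities $p_a=\mathbb P_N(A=a,Y=1)>0$ do not depend on $N$. Given $(A,Y)=(a,1)$, the variable $U=\beta^\top X/t$ has a density $f_{a,N}$. These densities converge uniformly to a bounded continuous probability density $f_a$ with $m_a:=f_a(0)>0$.

The basic example is a fixed distribution and a fixed direction $\beta/t$.

**Literature on Wasserstein projection tests.** The first-order theory for a fixed smooth moment function is due to Blanchet, Kang and Murthy [1]. Lin et al. [11] obtain Edgeworth expansions and Bartlett corrections, again for a fixed function, and note that nonsmooth functions can lead to a boundary-layer regime. Si et al. [15] treat hard classifiers, for which only samples near the boundary move. Their density assumption fits the unsquared distance. These results concern the two ends of the range of $t$, while the transitions in Table 1 lie in between. The attacks on audits in [3, 9] manipulate the data, which rescaling leaves untouched.

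**Literature related to our methods.** Variational solutions of Burgers' equation and their shocks are classical [7, 10]. Proposition 3.2 is inspired by the description of sticky particles through convex envelopes [2] and projections onto monotone functions [12]. It is known that extremal distributions in Wasserstein balls may have to split one sample [4, 8]. Our contribution in Section 4.3 is the limiting probability of this event.

**Notation.** We write $\Delta_N=\Delta(\mathbb P_N)$, $q_a=\int_0^\infty f_a\in(0,1)$ and $p_*=\min\{p_0,p_1\}$, as well as
$$v=\sum_a\frac{q_a(1-q_a)}{p_a},\qquad\kappa=\sum_a\frac{m_a}{p_a},\qquad\bar m=\sum_ap_am_a,\qquad \nu=\frac1\kappa\sum_{a:\,p_a=p_*}\frac{m_a}{p_a}.$$
The *null hypothesis* is that $\Delta_N=0$ for all $N$. A *fixed disparity* means that $q_0\ne q_1$. The convex conjugate of $L$ is $L^*$, and $\varphi$ is the standard normal density.

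## 3. Transport Near the Decision Boundary

Changing a logit from $s$ to $z$ costs at least $(z-s)^2/t^2$, and this cost is attained. Define
$$g(\omega,s)=\max_z\big\{\omega(\sigma(s)-\sigma(z))-(z-s)^2\big\},\qquad\Lambda_N(\gamma)=\frac tN\sum_{i\in I}g(\gamma\lambda_i,s_i).$$
After rescaling $\gamma$, formula (1) becomes
$$t^3R_N=\Lambda_N^*(tD_N).\tag{3}$$
The function $g$ is nonnegative and convex in $\omega$. It satisfies $g(-\omega,-s)=g(\omega,s)$, so it suffices to study $\omega\ge0$. Put
$$\omega_c=12\sqrt3,\qquad\xi_\omega(z)=z+\tfrac\omega2\sigma'(z).$$

**Lemma 3.1 (Shock formation).** If $0\le\omega\le\omega_c$, the maximizer $\zeta(\omega,s)$ in the definition of $g$ is unique for every $s$. If $\omega>\omega_c$, it is unique except at one point $s_*(\omega)>0$, where there are exactly two maximizers $z_-(\omega)<z_+(\omega)$. In both cases $\zeta(\omega,\cdot)$ is strictly increasing. The functions $s_*$ and $z_\pm$ are smooth on $(\omega_c,\infty)$, and
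$$s_*'=\frac{j}{2(z_+-z_-)}\in(0,\tfrac18],\qquad\text{where } j=\sigma(z_+)-\sigma(z_-).$$

For large $t$, the logits near zero are spread almost uniformly. The relevant quantity is therefore the even convex function $G(\omega)=\int_{\mathbb R}g(\omega,s)\,ds$. Linearizing the sigmoid would give $g\approx\omega^2\sigma'(s)^2/4$ and thus $G\approx\omega^2/24$. This approximation of $g$ is poor when $\omega$ is comparable to $\omega_c$, yet its errors integrate to zero until the shock forms.

**Proposition 3.2 (Exact linearization).** We have $G(\omega)=\omega^2/24-\Gamma(|\omega|)$, where
$$\Gamma(\omega)=0\ \text{ for }\omega\le\omega_c,\qquad\Gamma(\omega)=\int_{z_-}^{z_+}(\xi_\omega(z)-s_*)^2\,dz\ \text{ for }\omega>\omega_c.$$
Moreover:

1. $\Gamma(\omega)/\omega^2$ is strictly increasing on $[\omega_c,\infty)$.
2. $\Gamma(\omega_c(1+\varepsilon))\sim\frac{32\sqrt6}{35}\varepsilon^{7/2}$ as $\varepsilon\downarrow0$.
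3. $G$ is continuously differentiable and strictly convex, and $G(\omega)\sim\frac23\omega^{3/2}$ as $\omega\to\infty$.

The identity has a physical interpretation, which the proofs do not use. The function $V=\sigma'(\zeta(\omega,s))$ solves Burgers' equation $V_\omega+(V^2/4)_s=0$, and $(G/\omega)'=\frac14\int V^2ds$. The energy $\int V^2ds$ is conserved until the shock time $\omega_c$ and dissipates afterwards.

## 4. Testing Probabilistic Equal Opportunity with Steep Classifiers

### 4.1. Wasserstein Projection

The population counterpart of $\Lambda_N$ and the associated *inflation factor* are
$$\Lambda(\gamma)=\sum_ap_am_aG(\gamma/p_a),\qquad\rho(w)=\frac{\kappa\,\Lambda^*(w)}{6w^2},\qquad\rho(0)=1.$$
The factor $\rho$ is the ratio of the true transport cost to its linearized value.

**Lemma 4.1 (Inflation factor).** Let $w_c=\sqrt3\,p_*\kappa$. The function $\rho$ is continuous, equals $1$ on $[0,w_c]$, and increases strictly to infinity on $[w_c,\infty)$. As $\varepsilon\downarrow0$,
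$$\rho(w_c(1+\varepsilon))-1\sim\tfrac{16\sqrt6}{315}\,\nu\,\varepsilon^{7/2}.$$

### 4.2. Limiting Distribution

**Theorem 4.2 (Limiting distribution).** Suppose that $\sqrt N\Delta_N\to\delta\in\mathbb R$ and $t/\sqrt N\to b\in[0,\infty]$. Let $Z\sim\mathcal N(\delta/\sqrt v,1)$. If $b<\infty$, then
$$tNR_N\xrightarrow{d}\frac{6v}\kappa Z^2\rho(b\sqrt v|Z|)\qquad\text{and}\qquad S_N\xrightarrow{d}Z^2\rho(b\sqrt v|Z|).$$
If $b=\infty$, then $N^{3/2}R_N\xrightarrow{d}v^{3/2}|Z|^3/(3K^2)$, where $K=\sum_am_a/\sqrt{p_a}$.

For $0<b<\infty$, the null limit of $S_N$ is not chi-square. Its distribution function nevertheless agrees with that of $\chi_1^2$ on the interval $[0,w_c^2/(b^2v)]$. The test is correct precisely when this interval contains the critical value.

**Theorem 4.3 (First transition).** Suppose that the null hypothesis holds and that $t/\sqrt N\to b<\infty$. Then the rejection probability of (2) converges to a limit $\alpha(b)$. Let
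$$b_c=\frac{\sqrt3\,p_*\kappa}{c_\alpha\sqrt v}.$$
We have $\alpha(b)=\alpha$ for $b\le b_c$. On $[b_c,\infty)$, the function $\alpha(b)$ increases strictly to $1$, and
$$\alpha(b)-\alpha\sim\frac{16\sqrt6}{315}\,\nu\,c_\alpha\varphi(c_\alpha)\Big(\frac b{b_c}-1\Big)^{7/2}\qquad\text{as }b\downarrow b_c.$$

For still larger $t$, no sample remains on the slope of the sigmoid. The estimate $\hat T$ is then governed by the samples closest to the boundary and becomes very small.

**Theorem 4.4 (Second transition).** Suppose that $t/(N\log N)\to B\in[0,\infty]$.

1. If the null hypothesis holds and $t/\sqrt N\to\infty$, the rejection probability of (2) converges to $1-e^{-\bar m/(2B)}$.
2. Under a fixed disparity, it converges to $1-e^{-2\bar m/B}$.

Both expressions are read as $1$ for $B=0$ and as $0$ for $B=\infty$.

The limiting power does not depend on the size of the disparity.

Outside Assumption 2.1, the loss of power can come much sooner. Fix the distribution and the direction, and suppose that $\mathbb EU^2<\infty$, that $v>0$ and that $|U|\ge u_0>0$, as is typical for categorical features. Moving all samples to the boundary gives $R_N\le N^{-1}\sum_iu_i^2$. Hence $S_N=O_P(Nt^2e^{-2tu_0})$, which tends to zero once $t\ge u_0^{-1}\log N$.

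**Construction of a corrected test.** Let $k=\min\{t,\sqrt N\}$, and estimate $m_a$ by
$$\hat m_a=\frac{6k}{|I_a|}\sum_{i\in I_a}\sigma'(ku_i)^2.$$
With $\hat\Lambda(\gamma)=\sum_a\hat p_a\hat m_aG(\gamma/\hat p_a)$, we propose to
$$\text{reject if}\quad t^3R_N>\hat\Lambda^*\big(t\,c_\alpha\sqrt{\hat v/N}\big).\tag{4}$$
If $t\le\sqrt N$, then $\sum_a\hat m_a/\hat p_a=6\hat T/t$. In that case, (4) is identical to (2) whenever the argument of $\hat\Lambda^*$ is at most the plug-in value of $w_c$.

**Theorem 4.5 (Validity at every rate).** For every sequence $t\to\infty$, if $\sqrt N\Delta_N\to\delta$, then the rejection probability of (4) converges to $\mathbb P(|Z|>c_\alpha)$, where $Z\sim\mathcal N(\delta/\sqrt v,1)$. In particular, the asymptotic level is $\alpha$. Under a fixed disparity, the rejection probability converges to $1$.

### 4.3. Most Favorable Distributions

In [17, Section 4.3], the most favorable distribution is described as a relocated data set $N^{-1}\sum_i\delta_{(x_i,\hat a_i,\hat y_i)}$. This description can fail when a sample sits on the shock, because fairness may require dividing its mass between two destinations. We say that the projection *splits* if no fair relocated data set attains $R_N$.

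Let $J(\omega)=j(|\omega|)\,s_*'(|\omega|)$ for $|\omega|>\omega_c$, and let $J(\omega)=0$ otherwise.

**Theorem 4.6 (Splitting probability).** Suppose that the null hypothesis holds and that $t/\sqrt N\to b<\infty$. If $b=0$, the probability that the projection splits tends to $0$. If $b>0$, it tends to
$$\pi(b)=\frac1{b\sqrt v}\int_{\mathbb R}\varphi\Big(\frac{\Lambda'(\gamma)}{b\sqrt v}\Big)\sum_a\frac{m_a}{p_a}J\Big(\frac\gamma{p_a}\Big)\,d\gamma\in(0,1).$$
Moreover, $\pi(b)\to1$ as $b\to\infty$.

## 5. Testing Probabilistic Equalized Odds with Steep Classifiers

Probabilistic equalized odds requires the gap to vanish for both labels. Suppose that Assumption 2.1 also holds with $Y=0$ in place of $Y=1$, and index the quantities above by the label $y$. By [17, Section 5.1], the squared projection distance is $R_N^{\rm odd}=R_{N,0}+R_{N,1}$.

The plug-in test compares $NR_N^{\rm odd}$ with the $(1-\alpha)$-quantile of $\sum_y(\hat v_y/\hat T_y)Z_y^2$, where $Z_0,Z_1$ are independent standard normal variables. This is the test of [17, Section 5.2] once the quadratic term displayed there is given the coefficient $-1/4$, as in their proof for equal opportunity.

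**Corollary 5.1 (Equalized odds).** Suppose that both gaps vanish and that $t/\sqrt N\to b<\infty$. Let $\vartheta_y=6v_y/\kappa_y$, and let $\eta$ be the $(1-\alpha)$-quantile of $\sum_y\vartheta_yZ_y^2$. Then
$$tNR_N^{\rm odd}\xrightarrow{d}\sum_y\vartheta_yZ_y^2\,\rho_y(b\sqrt{v_y}|Z_y|).$$
The limiting type I error equals $\alpha$ if $b\le\min_y\,p_{*,y}\sqrt{18\kappa_y/\eta}$, and it exceeds $\alpha$ otherwise.

## 6. Numerical Example

We evaluate the constants for the Gaussian design of [17, Section 6.1] with $\beta=(0,t)^\top$. The numbers come from our limit formulas and are not simulation results.

Here $p_1=0.2$, $p_0=0.1$ and $U\sim\mathcal N(0,5)$ in both groups, so the classifier is fair for every $t$. We obtain $m_a=(10\pi)^{-1/2}$, $\kappa\approx2.676$ and $v=3.75$. At level $0.05$ the critical constant is $b_c\approx0.122$, and at level $0.01$ it is $b_c\approx0.093$. For $N=1000$, these values correspond to weight norms of only about $3.9$ and $2.9$.

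At $t=N\log N$, the limiting type I error is about $0.026$. The limiting power against any fixed disparity with the same boundary densities is about $0.10$.

## 7. Concluding Remarks and Broader Impact

The chi-square calibration of the Wasserstein fairness test outlasts the linearization from which it is derived, and it fails at a sharp threshold. Past this threshold, a parameter that affects no decision can cause a fair classifier to be rejected or an unfair one to pass. Auditors should therefore report the weight norm, and should use a critical value such as (4) when the audited party controls it.

Our results have limitations. They are asymptotic and come without convergence rates. They also require a positive continuous density at the boundary, so the correction is not justified for purely categorical features. Finally, passing any of these tests speaks only to the criterion tested.

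## Appendix A. Proofs

We condition on the attributes and labels. Since $\hat p_a\to p_a$ in probability, it suffices to treat deterministic sequences with $\hat p_a\to p_a$. The $u_i$ are then independent, with density $f_{a,N}$ for $i\in I_a$. We write $\ell=t/\sqrt N$ and $H_N=\sqrt ND_N$.

### A.1. Proofs of Section 3

*Proof of Lemma 3.1.* We must minimize the coercive function $(z-s)^2+\omega\sigma(z)$, whose derivative is $2(\xi_\omega(z)-s)$. We have $\sigma''\ge0$ on $(-\infty,0]$ and $\sigma'''=\sigma'(1-6\sigma')$. On $[0,\infty)$, the function $\sigma''$ therefore decreases to its minimum $-1/(6\sqrt3)$ at $z_c=\log(2+\sqrt3)$ and then increases to $0$. For $\omega\le\omega_c$, it follows that $\xi_\omega$ is an increasing bijection and that $\zeta(\omega,\cdot)=\xi_\omega^{-1}$.

For $\omega>\omega_c$, we have $\xi_\omega'<0$ exactly on an interval $(e_-,e_+)$ containing $z_c$. For $s\notin[\xi_\omega(e_+),\xi_\omega(e_-)]$, the equation $\xi_\omega=s$ has a single root. For $s$ in this interval, the only candidate minimizers are the smallest and largest roots $r_-(s)$ and $r_+(s)$.

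The objective at $r_+$ minus the objective at $r_-$ equals $2\int_{r_-}^{r_+}(\xi_\omega-s)\,dz$. This difference has $s$-derivative $-2(r_+-r_-)<0$. It is positive at the left end of the interval and negative at the right end. It thus has a unique zero $s_*$, which is interior. With $z_\pm=r_\pm(s_*)$, we obtain the equal-area rule
$$\xi_\omega(z_\pm)=s_*,\qquad\int_{z_-}^{z_+}(\xi_\omega-s_*)\,dz=0.\tag{5}$$
The minimizer is the smallest root for $s<s_*$ and the largest root for $s>s_*$, so it increases strictly. Also $s_*>z_+>z_c>0$. Since $\xi_\omega'(z_\pm)>0$, the implicit function theorem gives smoothness. Differentiating (5) in $\omega$ gives $j/2=s_*'(z_+-z_-)$, and $s_*'\le1/8$ because $\sigma'\le1/4$. ∎

*Proof of Proposition 3.2.* Let $\omega>0$. Let $F$ equal $s_*$ on $[z_-,z_+]$ and $\xi_\omega$ elsewhere, with $F=\xi_\omega$ if $\omega\le\omega_c$. Then $F$ is the nondecreasing inverse of $\zeta(\omega,\cdot)$, and $0<F(z)-z\le C_\omega\sigma'(z)$. We have
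$$g(\omega,s)=\int_{\zeta(\omega,s)}^s\big(\omega\sigma'(z)-2(s-z)\big)\,dz.$$
The regions $\{\zeta(\omega,s)<z<s\}$ and $\{z<s<F(z)\}$ agree up to a null set. By Fubini's theorem,
$$G(\omega)=\int\big(\omega\sigma'(z)(F(z)-z)-(F(z)-z)^2\big)dz=\frac{\omega^2}4\int\sigma'^2-\int(F-\xi_\omega)^2.$$
Since $\int\sigma'^2=\int_0^1x(1-x)\,dx=1/6$, this is the stated identity.

*Assertion 1.* Let $\omega>\omega_c$ and $\phi=\xi_\omega-s_*$. By (5), we have $\Gamma'=\int_{z_-}^{z_+}\phi\,\sigma'$. Substituting $\omega\sigma'=2(\phi+s_*-z)$ and integrating by parts gives
$$\omega\Gamma'-2\Gamma=-2\int_{z_-}^{z_+}z\phi(z)\,dz=2\int_{z_-}^{z_+}\Big(\int_{z_-}^z\phi\Big)dz>0.$$
The inner integral is positive because $z_\pm$ are the only minimizers at $s=s_*$.

*Assertion 2.* We have $\sigma'''(z_c)=0$ and $\sigma''''(z_c)=1/(6\sqrt3)$. For $\omega=\omega_c(1+\varepsilon)$, Taylor's theorem gives
$$\varepsilon^{-3/2}\big(\xi_\omega(z_c+\sqrt\varepsilon\,x)-\xi_\omega(z_c)\big)\to x^3/6-x$$
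locally in $C^1$. In the variable $x$, the turning points $e_\pm$ tend to $\pm\sqrt2$. The values of the cubic at $\pm3$ lie outside the range of its two turning values, so $z_\pm$ eventually lie in $[-3,3]$. Their limit points satisfy the equal-area rule for the cubic, whose unique solution has endpoints $\pm\sqrt6$ and level $0$. Hence
$$\varepsilon^{-7/2}\,\Gamma(\omega)\to\int_{-\sqrt6}^{\sqrt6}(x^3/6-x)^2dx=\frac{32\sqrt6}{35}.$$

*Assertion 3.* Differentiating $\Gamma'$ once more gives, for $\omega>\omega_c$,
$$G''(\omega)=\frac12\int_{\mathbb R\setminus[z_-,z_+]}\sigma'^2+j\,s_*'>0.\tag{6}$$
On $[0,\omega_c)$ we have $G''=1/12$, and $G$ is differentiable at $\omega_c$ by Assertion 2. Being convex, $G$ is therefore $C^1$ and strictly convex. Finally, Lemma B.1 and dominated convergence give $r^{-3}G(r^2)\to\int_0^1(1-s^2)\,ds=2/3$ as $r\to\infty$. ∎

### A.2. Proofs of Section 4

*Proof of Lemma 4.1.* Write $\Lambda(\gamma)=\kappa\gamma^2/24-\Xi(\gamma)$, where $\Xi(\gamma)=\sum_ap_am_a\Gamma(|\gamma|/p_a)$, and put $\gamma_c=p_*\omega_c$. The function $\Lambda$ is $C^1$, strictly convex and superlinear. The maximizer $\gamma(w)=(\Lambda')^{-1}(w)$ in $\Lambda^*(w)$ is thus continuous and increasing, and $\gamma(w_c)=\gamma_c$.

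For $0\le w\le w_c$, we get $\gamma(w)=12w/\kappa$ and $\rho(w)=1$. For $w\ge w_c$, $r>1$ and $\gamma=\gamma(w)$, Proposition 3.2(1) gives $\Lambda(r\gamma)<r^2\Lambda(\gamma)$. Therefore
$$\Lambda^*(rw)\ge r^2\gamma w-\Lambda(r\gamma)>r^2\Lambda^*(w),$$
so $\rho$ increases strictly. It is unbounded because $\Lambda(\gamma)=o(\gamma^2)$ at infinity.

Now let $w=w_c(1+\varepsilon)$ and $\gamma_0=\gamma_c(1+\varepsilon)$. Completing the square gives
$$\Lambda^*(w)-6w^2/\kappa=\max_\gamma\big\{\Xi(\gamma)-\tfrac\kappa{24}(\gamma-\gamma_0)^2\big\},$$
which lies between $\Xi(\gamma_0)$ and $\Xi(\gamma(w))$. The distance $e=|\gamma(w)-\gamma_0|$ tends to zero. Since the maximum is nonnegative, Proposition 3.2(2) yields $e^2\le C(\varepsilon+e)^{7/2}$, and so $e=o(\varepsilon)$. Both bounds are therefore asymptotic to $\frac{32\sqrt6}{35}p_*^2\kappa\nu\,\varepsilon^{7/2}$. Dividing by $6w_c^2/\kappa=18p_*^2\kappa$ completes the proof. ∎

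*Proof of Theorem 4.2.* For $i\in I_a$, the mean and variance of $\sigma(s_i)$ tend to $q_a$ and $q_a(1-q_a)$. The summands are bounded, so Lindeberg's theorem gives $H_N\xrightarrow{d}\sqrt vZ$. Also $\hat v\to v$ in probability.

Suppose that $b<\infty$, and put $L_N(\gamma)=\ell^{-2}\Lambda_N(\ell\gamma)$. By (3), we have $tNR_N=L_N^*(H_N)$. Lemmas B.1 and B.2, with $k_N=t$, give $L_N(\gamma)\to L_b(\gamma)$ in probability, where
$$L_b(\gamma)=b^{-2}\Lambda(b\gamma)\ \text{ for }b>0,\qquad L_0(\gamma)=\kappa\gamma^2/24.$$
In both cases $L_b^*(x)=6x^2\rho(b|x|)/\kappa$, so Lemma B.3 gives the first limit. Lemma B.2 also gives $\hat T/t\to\kappa/6$, which yields the limit of $S_N$.

Suppose that $b=\infty$, and put instead
$$L_N(\gamma)=\ell^{-3}\Lambda_N(\ell^2\gamma)=\frac1{\sqrt N}\sum_{i\in I}\ell^{-2}g\big(\ell^2\gamma\lambda_i,\ell\sqrt Nu_i\big).$$
Then $N^{3/2}R_N=L_N^*(H_N)$. Lemmas B.1 and B.2, with $k_N=\sqrt N$, give $L_N(\gamma)\to L_\infty(\gamma):=\frac23K|\gamma|^{3/2}$. Since $L_\infty^*(x)=|x|^3/(3K^2)$, Lemma B.3 completes the proof. ∎

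*Proof of Theorem 4.3.* The map $x\mapsto x^2\rho(b\sqrt v\,x)$ is an increasing bijection of $[0,\infty)$. By Theorem 4.2, we have $\alpha(b)=\mathbb P(|Z|>x_b)$, where $Z$ is standard normal and
$$x_b^2\,\rho(b\sqrt v\,x_b)=c_\alpha^2.$$
For $b\le b_c$, the solution is $x_b=c_\alpha$. For $b>b_c$, we must have $b\sqrt v\,x_b>w_c$, since otherwise $x_b=c_\alpha$ and $b\le b_c$. Lemma 4.1 then shows that $x_b$ decreases strictly to $0$.

Let $b=b_c(1+\varepsilon)$. Since $x_b\le c_\alpha$, Lemma 4.1 gives $x_b/c_\alpha=1-O(\varepsilon^{7/2})$. Hence $b\sqrt v\,x_b=w_c(1+\varepsilon+o(\varepsilon))$. A second application of the lemma gives $c_\alpha-x_b\sim\frac{8\sqrt6}{315}\nu c_\alpha\varepsilon^{7/2}$. The claim follows from $\alpha(b)-\alpha\sim2\varphi(c_\alpha)(c_\alpha-x_b)$. ∎

*Proof of Theorem 4.4.* **Step 1: the order of $R_N$.** In case 1, Theorem 4.2 gives $\log R_N=-\frac32\log N+O_P(1)$. We show that in case 2,
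$$\log R_N=O_P(1).\tag{7}$$
By symmetry, assume that $q_1>q_0$. For fixed $\gamma>0$, formula (3), the second bound in (9) and the boundedness of the densities give
$$R_N\ge\gamma D_N-\frac1N\sum_{i\in I}t^{-2}g(t^2\gamma\lambda_i,tu_i)\ge\gamma(q_1-q_0)-C\gamma^{3/2}+o_P(1).$$
For small $\gamma$, this bounds $R_N$ away from zero.

For the upper bound, choose $M>0$ with $\int_M^\infty f_1<q_0$. Move each $i\in I_1$ with $0<u_i\le M$ to signed distance $-1$. With probability tending to one, this changes the sign of the empirical gap. A mixture of the original and the moved data is then fair, so $R_N\le(M+1)^2$. This proves (7).

In both cases, $\hat v$ has a positive limit. By passing to subsequences, we may assume that either $t=o(N)$ or $t\ge cN$ for some $c>0$.

**Step 2: $t=o(N)$.** Here $B=0$, and $\hat T/t\to\kappa/6$ by Lemma B.2. Thus $S_N$ is of exact order $t/\sqrt N$ in case 1 and $tN$ in case 2. In both cases it diverges in probability.

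**Step 3: $t\ge cN$.** Let $E_N=N\min_{i\in I}|u_i|$. By independence, $\mathbb P(E_N>x)\to e^{-2\bar mx}$ for $x\ge0$. Furthermore,
$$1\le\sum_{i\in I}e^{-2t(|u_i|-E_N/N)}\le e^{2cE_N}\sum_{i\in I}e^{-2cN|u_i|}=O_P(1),$$
because the last sum has bounded expectation. Since $e^{-|s|}/4\le\sigma'(s)\le e^{-|s|}$, we obtain
$$\log S_N=r\log N+2\log(t/N)-2(t/N)E_N+O_P(1),$$
with $r=1/2$ in case 1 and $r=2$ in case 2.

Let $E$ be exponential with rate $2\bar m$. If $B<\infty$, then $\log S_N/\log N\xrightarrow{d}r-2BE$. The rejection probability thus tends to $\mathbb P(2BE<r)=1-e^{-r\bar m/B}$. If $B=\infty$, then $(N/t)\log S_N\xrightarrow{d}-2E<0$, and so $S_N\to0$ in probability. ∎

*Proof of Theorem 4.5.* By passing to subsequences, assume that $\ell\to b\in[0,\infty]$. Lemma B.2 gives $\hat m_a\to m_a$ in probability. Define $\hat L_N$ from $\hat\Lambda$ by the same rescaling that defines $L_N$ from $\Lambda_N$ in the proof of Theorem 4.2. By Proposition 3.2, we have $\hat L_N\to L_b$ pointwise in probability. The rule (4) reads
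$$L_N^*(H_N)>\hat L_N^*(c_\alpha\sqrt{\hat v}).$$
If $\sqrt N\Delta_N\to\delta$, Lemma B.3 shows that the two sides converge to $L_b^*(\sqrt vZ)$ and $L_b^*(c_\alpha\sqrt v)$. The function $L_b^*$ is even and strictly increasing on $[0,\infty)$, which proves the first claim. Under a fixed disparity, the right side remains tight, while the left side diverges by (7). ∎

*Proof of Theorem 4.6.* **Step 1: a criterion for splitting.** By Lemma B.3, the supremum in (3) is attained with probability tending to one, at a point $\gamma^\star=O_P(\ell)$.

By Lemma 3.1, sample $i$ has two maximizers for at most one value $\gamma_i$ of $\gamma$, determined by $s_i=\operatorname{sign}(\gamma_i\lambda_i)\,s_*(|\gamma_i\lambda_i|)$. These values are almost surely distinct. By Danskin's theorem, the endpoints of $\partial\Lambda_N(\gamma)$ are the numbers
$$tD_N-\frac tN\sum_{k\in I}\lambda_k\sigma(z_k),$$
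where each $z_k$ is a maximizer in $g(\gamma\lambda_k,s_k)$. Let $\mathcal E_i$ be the event that $\gamma_i$ exists and that $tD_N$ lies in the interior of $\partial\Lambda_N(\gamma_i)$. These events are disjoint, and $\gamma^\star=\gamma_i$ on $\mathcal E_i$.

If $\gamma^\star$ exists and no $\mathcal E_i$ occurs, then some choice of maximizers at $\gamma^\star$ satisfies $\sum_k\lambda_k\sigma(z_k)=0$. Moving each sample to the logit $z_k$ produces a fair data set whose cost is the dual value $R_N$.

Conversely, suppose that a fair relocated data set attains $R_N$. By Birkhoff's theorem, it has an optimal coupling given by a permutation. Equality in weak duality forces the new logits to be maximizers at $\gamma^\star$. Thus $tD_N$ is an endpoint of $\partial\Lambda_N(\gamma^\star)$, and no $\mathcal E_i$ occurs.

The splitting probability is therefore $\sum_i\mathbb P(\mathcal E_i)+o(1)$. Since $|\gamma_i|>\omega_c\min_a\hat p_a$, it tends to zero if $b=0$. From now on, let $b>0$.

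**Step 2: a local limit theorem.** Fix an index $i$ and a deterministic sequence $\gamma_{(N)}\to\gamma$. Put
$$W_N=\sum_{k\in I\setminus\{i\}}\lambda_k\,\sigma\big(\zeta(\gamma_{(N)}\lambda_k,s_k)\big).$$
We follow the Fourier method for nonlattice sums (cf. [16]) to show that, for every bounded interval $\mathcal J$,
$$\sqrt N\,\mathbb P(W_N\in\mathcal J)\to\frac{|\mathcal J|}{\sqrt v}\,\varphi\Big(\frac{\Lambda'(\gamma)}{b\sqrt v}\Big).\tag{8}$$

For all but at most one $s$, we have $\partial_\omega g(\omega,s)=\sigma(s)-\sigma(\zeta(\omega,s))$, and $\zeta(\cdot,s)$ is continuous at $\omega$. By Lemma B.1, this derivative is bounded by $Ce^{-|s|}$, locally uniformly in $\omega$. Its integral over $s$ is thus $G'(\omega)$. Since $\Delta_N=0$, dominated convergence gives
$$\mathbb EW_N=-(N/t)\big(\Lambda'(\gamma)+o(1)\big).$$
The same bound shows that the variance of a summand from $I_a$ tends to $q_a(1-q_a)/p_a^2$. Hence $W_N/\sqrt N\xrightarrow{d}\mathcal N(-\Lambda'(\gamma)/b,v)$.

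Let $\chi_N$ be the characteristic function of $W_N$. The summands are bounded and their variances are bounded below. So there are $c,\tau_0>0$ with $|\chi_N(\tau)|\le e^{-cN\tau^2}$ for $|\tau|\le\tau_0$.

Next, let $\chi$ be the characteristic function of a single summand $k\in I_a$. Isolating the event $\{0\le s_k\le1\}$ gives
$$t\,(1-|\chi(\tau)|)\ge\int_0^1f_{a,N}(s/t)\,ds-\Big|\int_0^1e^{\mathrm i\tau\lambda_k\sigma(\zeta(\gamma_{(N)}\lambda_k,s))}f_{a,N}(s/t)\,ds\Big|.$$
The right side converges locally uniformly in $\tau$ to a continuous function. This function is positive for $\tau\ne0$, because $\zeta$ is strictly increasing in $s$. For every $M$ and all large $N$, it follows that $|\chi_N(\tau)|\le e^{-c_M\sqrt N}$ on $\tau_0\le|\tau|\le M$, for some $c_M>0$.

Let $\psi$ be continuous and integrable, with compactly supported Fourier transform $\hat\psi$. Fourier inversion and the two bounds on $\chi_N$ yield
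$$\sqrt N\,\mathbb E\psi(W_N)=\frac1{2\pi}\int\hat\psi\Big(\frac\tau{\sqrt N}\Big)\chi_N\Big(\frac\tau{\sqrt N}\Big)d\tau\to\frac1{\sqrt v}\,\varphi\Big(\frac{\Lambda'(\gamma)}{b\sqrt v}\Big)\int\psi.$$
The indicator of $\mathcal J$ lies between two such functions whose integrals are arbitrarily close, namely the Beurling–Selberg functions [18]. This proves (8).

**Step 3: summing over the samples.** Let $i\in I_a$. Given $\gamma_i=\gamma$, the event $\mathcal E_i$ says that $-W_N$, formed with $\gamma_{(N)}=\gamma$, lies strictly between the two possible values of $\lambda_i\sigma(z_i)$. This interval has length $j(|\gamma|/\hat p_a)/\hat p_a$ and is contained in a fixed compact set. Moreover, $W_N$ is independent of $s_i$. On $|\gamma|>\hat p_a\omega_c$, the variable $\gamma_i$ has density
$$\frac{s_*'(|\gamma|/\hat p_a)}{t\,\hat p_a}\,\big(m_a+o(1)\big),$$
where the error is locally uniform in $\gamma$.

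Because (8) holds along every convergent sequence, $\sqrt N\,\mathbb P(\mathcal E_i\mid\gamma_i=\gamma)$ is uniformly bounded on compact sets of $\gamma$. By dominated convergence, $\sum_i\mathbb P(\mathcal E_i,|\gamma_i|\le M)$ tends to the integral defining $\pi(b)$, restricted to $[-M,M]$. The remaining probability is at most $\mathbb P(|\gamma^\star|>M)$. Letting $M\to\infty$ proves the formula.

**Step 4: properties of $\pi$.** Let $\varrho(\gamma)=\sum_a(m_a/p_a)J(\gamma/p_a)/\Lambda''(\gamma)$. The substitution $w=\Lambda'(\gamma)$ gives
$$\pi(b)=\mathbb E\,\varrho\big((\Lambda')^{-1}(b\sqrt vZ)\big)$$
for a standard normal $Z$. By (6), we have $0\le\varrho<1$ almost everywhere, and $\varrho>0$ for large $|\gamma|$. Thus $0<\pi(b)<1$.

Every $z\notin(z_-,z_+)$ is a maximizer for $s=\xi_\omega(z)$. By Lemma B.1, it satisfies $\sigma'(z)=2(s-z)/\omega\le2/\sqrt\omega$. As $\omega\to\infty$, it follows that $j\to1$ and that the integral in (6) is at most $2(1-j)/\sqrt\omega=o(\omega^{-1/2})$. On the other hand, $z_+-z_-\le\sqrt\omega$ gives $J\ge j^2/(2\sqrt\omega)$. Hence $\varrho\to1$ at infinity, and $\pi(b)\to1$. ∎

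### A.3. Proof of Section 5

*Proof of Corollary 5.1.* Given the attributes and labels, the two subsamples are independent. Theorem 4.2 therefore gives the limit law. Since $t\hat v_y/\hat T_y\to\vartheta_y$, the critical value multiplied by $t$ tends to $\eta$.

The limiting acceptance region is a closed subset of the ellipse $\{\sum_y\vartheta_yz_y^2\le\eta\}$, which has probability $1-\alpha$. By Lemma 4.1, it is the whole ellipse if and only if $b\sqrt{v_y\eta/\vartheta_y}\le\sqrt3\,p_{*,y}\kappa_y$ for both $y$. This is the stated condition. Otherwise, it misses a subset of the ellipse with positive area. ∎

## Appendix B. Auxiliary Results

**Lemma B.1.** Every maximizer $z$ in $g(\omega,s)$ satisfies $|z-s|\le\sqrt{|\omega|}$ and $|\sigma(s)-\sigma(z)|\le e^{-(|s|-\sqrt{|\omega|})_+}$. Moreover, $g$ is continuous and
$$g(\omega,s)\le\tfrac14\omega^2e^{2\sqrt{|\omega|}}\sigma'(s)^2,\qquad g(\omega,s)\le|\omega|\,e^{-(|s|-\sqrt{|\omega|})_+}.\tag{9}$$
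If $\omega_n\to\omega$ and $s\ne0$, then
$$r_n^{-2}g(r_n\omega_n,s)\to\tfrac14\omega^2\sigma'(s)^2\quad\text{as }r_n\downarrow0,$$
$$r_n^{-2}g(r_n^2\omega_n,r_ns)\to(|\omega|-s^2)_+\mathbf 1_{\{\omega s>0\}}\quad\text{as }r_n\to\infty.$$
Both sequences are eventually dominated by $Ce^{-|s|}$.

*Proof.* Comparison with the choice $z=s$ gives $(z-s)^2\le|\omega|$, which also implies continuity. The bound $\sigma(-x)\le e^{-x}$ gives the estimate on $|\sigma(s)-\sigma(z)|$ and the second inequality in (9). Since $|(\log\sigma')'|\le1$, we have $|\sigma(s)-\sigma(z)|\le e^{\sqrt{|\omega|}}\sigma'(s)|z-s|$, which gives the first inequality. Domination follows from (9).

The first limit follows from (9) and the trial point $z=s-r_n\omega_n\sigma'(s)/2$. For the second, the case $\omega=0$ follows from (9), so by symmetry let $\omega>0$. The expression equals
$$\max_z\{\omega_n(\sigma(r_ns)-\sigma(r_nz))-(z-s)^2\}.$$
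If $s<0$, it is at most $\omega_n\sigma(r_ns)\to0$. If $s>0$, take $0<\varepsilon<s$. The trial points $s$ and $-\varepsilon$ show that the limit inferior is at least $(\omega-(s+\varepsilon)^2)_+$. Treating $z\ge\varepsilon$ and $z<\varepsilon$ separately shows that the limit superior is at most $(\omega-(s-\varepsilon)^2)_+$. Now let $\varepsilon\downarrow0$. ∎

**Lemma B.2.** Let $k_N\to\infty$ with $k_N=o(N)$. If $\psi_N\to\psi$ almost everywhere and $|\psi_N(s)|\le Ce^{-|s|}$, then
$$\frac{k_N}N\sum_{i\in I_a}\psi_N(k_Nu_i)\to p_am_a\int\psi\quad\text{in probability.}$$

*Proof.* The mean is $\hat p_a\int\psi_N(s)f_{a,N}(s/k_N)\,ds$, which converges by dominated convergence. The variance is $O(k_N/N)$. ∎

**Lemma B.3.** Let $L_N:\mathbb R\to\mathbb R$ be random convex functions with $L_N(0)=0$. Suppose that they converge pointwise in probability to a deterministic, finite and superlinear function $L$, and that $H_N$ is tight. Then maximizers of $\gamma H_N-L_N(\gamma)$ exist with probability tending to one and are tight. Moreover, $L_N^*(H_N)-L^*(H_N)\to0$ in probability.

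*Proof.* Given $M$, choose $r>0$ with $L(\pm r)>Mr$. On the event $\{|H_N|\le M,\ L_N(\pm r)>Mr\}$, both concave objectives vanish at $0$ and are negative at $\pm r$. Their maxima are therefore attained in $[-r,r]$. On this interval, $L_N\to L$ uniformly in probability, because pointwise convergence in probability of convex functions is uniform on compact sets [14]. Now let $M\to\infty$. ∎
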